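# WHAT THE BOOTSTRAP MISSES IN BOUNDARY ESTIMATION: HIDDEN BIAS, ITS LIMIT SHAPE, AND A VALID ZONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent observations on a grid follow one unknown distribution on one side of a boundary and another on the other side. Krishnamoorthy and Carlstein proposed a bootstrap "indifference zone" for judging the variability and bias of their nonparametric boundary estimator. We study this proposal when the contrast $\delta$ between the distributions is small.

For an arbitrary class of candidate boundaries, we prove an inequality that limits the error the bootstrap can report. When the estimator's error is of larger order than the entropy of the class requires, the bootstrap misses almost all of it, in a sense averaged over the contrast.

This happens for Lipschitz boundaries in every dimension $d\ge2$. The worst-case error per column has exact order $\delta^{-1}\log^{3/4}(1/\delta)$ in the plane and $\delta^{-1}$ in higher dimensions. In the plane we find the estimator itself to first order. It is a deterministic curve that rounds the corners of the true boundary by hyperbolas, and the bootstrap zone collapses onto that curve.

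We also give a distribution-free zone with finite-sample coverage in each column and the optimal thickness $\delta^{-2/d}$.

## 1. INTRODUCTION

**1.1 The Problem and the Estimator.** Let $I:=\{1,\dots,n\}^d$ and $N:=n^d$. The observations $X_i$, $i\in I$, are independent, with distribution $F$ on an unknown set $\Theta\subset I$ and distribution $G$ elsewhere. We identify each boundary with the set of nodes on its $F$ side. The user supplies a class $\mathcal T$ of candidates. The error of $T$ is $|T\circ\Theta|$, the number of nodes in the symmetric difference.

Let $H$ be the empirical distribution function (e.c.d.f.) of all the data, and put
$$V_T(x):=\sum_{i\in T}\big[\mathbb I\{X_i\le x\}-H(x)\big],\qquad \|f\|_N:=S_N\big(|f(X_i)|:i\in I\big).$$
Here $S_N$ is a mean-dominant norm, so $\|\cdot\|_N$ is a seminorm bounded by $\max_i|f(X_i)|$. The criterion of Carlstein and Krishnamoorthy (1992) equals $\|V_T\|_N/N$. Their estimator $\hat\Theta$ is any maximizer of it over $\mathcal T$.

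**1.2 The Bootstrap Indifference Zone.** Let $\hat F$ and $\hat G$ be the e.c.d.f.s inside and outside $\hat\Theta$. Let $\Theta^*$ be the estimator computed from a sample drawn under $(\hat F,\hat G;\hat\Theta)$, and write $\mathbf P^*$ for probability given the data. Krishnamoorthy and Carlstein (1992) [K&C below] introduced the zone
$$Z^*:=\{i:\ \alpha/2\le \mathbf P^*(i\in\Theta^*)\le1-\alpha/2\}.$$
They read a narrow zone containing the estimated boundary as evidence of small variability and small bias. Their motivating example was the class of Lipschitz curves, which no fixed set of parameters describes. Their evidence was a simulation with straight lines. We ask how $\hat\Theta$ behaves over a rich class, and whether the bootstrap reveals that behavior.

**1.3 Regularity Conditions.** Limits are taken as $n\to\infty$, and $F,G,\Theta,\mathcal T$ may depend on $n$. The letters $c,C$ denote positive constants that do not.

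REGULARITY CONDITION (C.1): [Small Contrast]

$F$ and $G$ are distributions on $[0,1]$, and $\sup_x|F(x)-x|\to0$. For some positive $\delta\to0$, $(F-G)/\delta$ converges uniformly to a continuous $\Delta\not\equiv0$ with $\Delta(0)=\Delta(1)=0$.

The estimator depends only on ranks. So (C.1) covers, for instance, small shifts of any positive uniformly continuous density.

REGULARITY CONDITION (C.2): [Smooth Norm]

There is a norm $\|\cdot\|$ on $C[0,1]$ such that $S_N(|f(x_i)|:i\in I)\to\|f\|$ whenever the empirical distribution of the $x_i$ tends to the uniform. Exactly one signed measure $\nu_0$ satisfies $\int\Delta\,d\nu_0=\|\Delta\|$ and $\int f\,d\nu_0\le\|f\|$ for all $f$.

The Cramér–von Mises norm always satisfies (C.2). The Kolmogorov–Smirnov norm does if $|\Delta|$ has a unique maximizer, and the arithmetic mean does if $\Delta\ne0$ a.e.

Put $\psi(u):=\nu_0[u,1]$ and $s^2:=\operatorname{Var}\psi(U)$, with $U$ uniform. Then $s>0$, since $\nu_0$ cannot be carried by $\{0,1\}$. *We normalize $\delta$ so that $\|\Delta\|=s$.*

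REGULARITY CONDITION (C.3): [Oriented Partitions]

$\Theta\in\mathcal T$, $|\Theta|/N\to\pi\in(0,1)$, and $|T\circ\Theta|\le(1-c)N$ for all $T\in\mathcal T$.

A *signed set* is a vector $A\in\{-1,0,1\}^I$, and sets are identified with their indicators. For a family $\mathcal A$ of signed sets let $\gamma(\mathcal A):=\mathbf E\max_{A\in\mathcal A}|\sum A_ig_i|$, with $g_i$ independent standard normal. Put
$$\gamma(w):=\max_{T_0\in\mathcal T}\gamma\big(\{T-T_0:\ T\in\mathcal T,\ |T\circ T_0|\le w\}\big).$$

REGULARITY CONDITION (C.4): [Complexity]

There is a sequence $r=o(N)$ with $\delta^2r/\log N\to\infty$ such that $\gamma(w)\le C\delta\sqrt{rw}$ for all $w\ge r$.

**1.4 Results and Earlier Work.**

*Hidden Bias:* For a single change-point, Dümbgen (1991) obtained limit laws and valid confidence sets based on bootstrap tests. Seijo and Sen (2011) showed that standard bootstraps fail to reproduce the limit law of a change-point estimator in regression. Section 2 concerns a failure in the order of magnitude, for arbitrary classes of sets. The closest idea is due to Kur, Putterman and Rakhlin (2023). They showed that suboptimality of least squares over a convex class must come from bias. Our classes are not convex, and our conclusion is that resampling does not reproduce the excess error.

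*Lipschitz Boundaries:* Minimax rates go back to Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Ferger (2004) bounded the error of estimators of the present type. Han (2021) proved that least squares over sets is rate-optimal under random design at fixed contrast, except at one entropy exponent, which is that of planar Lipschitz boundaries. Wang (2026) found the order of the risk and bias in Lipschitz regression, with triangular waves as hard cases; we use such waves too.

The exponent $3/4$ comes from up-right matching (Shor 1986; Rhee and Talagrand 1988; Leighton and Shor 1989). It also governs random-field interfaces (Ding and Wirth 2023; Otto, Palmieri and Wagner 2025; Cheng, Otto and Palmieri 2026). Section 3 gives the exact dependence of the error on the contrast, and a limit shape for the estimator. We know of no earlier result of either kind for this problem.

*A Valid Zone:* Section 4 supplies a replacement for $Z^*$, using the classical device of pooling neighboring columns.

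*Scope:* Theorem 2 averages over the contrast, while the planar Theorem 3 does not. We do not decide whether $Z^*$ matches the lower-order fluctuations of $\hat\Theta$. Nothing here conflicts with K&C's simulation for straight lines.

## 2. HIDDEN BIAS

**2.1 Motivation.** Some parts of a rich class fit pure noise better than others. The estimator moves toward those parts until the gain no longer pays for the misclassified nodes. Because that cost obeys a triangle inequality, a second estimator started from $\hat\Theta$ has no reason to move further. We now make this precise.

Call $r_0$ an *entropy radius* if $\delta^2r_0\ge\log N$ and there is a net $\mathcal N\subset\mathcal T$, with $\log|\mathcal N|\le\delta^2r_0$, that comes within $r_0$ nodes of every candidate. This is the classical benchmark. For a normal shift of size $\delta$, maximum likelihood over $\mathcal N$ has risk $O(r_0)$ at every $\Theta\in\mathcal T$.

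**2.2 Results.** The cleanest statement is for normal data.

**Theorem 1: [Bootstrap Inequality]** *Let $F=N(\delta,1)$ and $G=N(0,1)$ be known, with $\delta>0$ and $N\ge2$. Let $\mathcal T$ and $\Theta\subset I$ be arbitrary. Let $\hat\Theta$ be the maximum likelihood estimator over $\mathcal T$, and $\Theta^*$ its parametric bootstrap replicate. Write $R(\delta):=\mathbf E|\hat\Theta\circ\Theta|$ and $R^*(\delta):=\mathbf E|\Theta^*\circ\hat\Theta|$. Then, with $C$ absolute and $0<\varepsilon<1$,*
$$R^*(\delta)\le2\big[R((1-\varepsilon)\delta)-R((1+\varepsilon)\delta)\big]+Cr_0/\varepsilon^2 .$$
*Consequently*
$$\int_1^2R^*(t\delta)\,dt\le C\big[r_0+r_0^{1/3}R(\delta/2)^{2/3}\big].$$

Beyond the benchmark $r_0$, then, the bootstrap can see only an increment of the risk. The same mechanism governs the nonparametric procedure of Section 1.

**Theorem 2: [Hidden Bias]** *Assume (C.1)–(C.4). Then $|\hat\Theta\circ\Theta|=O_P(r)$. Suppose also that $r_0=o(r)$. Draw $t$ uniformly from $[\frac12,1]$, and replace $G$ by $G_t:=F+t(G-F)$. Then*
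$$|\Theta^*\circ\hat\Theta|=o_P(r).$$
*Moreover the set $\{i:\mathbf P^*(i\in\Theta^*\circ\hat\Theta)\ge\alpha/2\}$, which contains $Z^*$, has $o_P(r)$ nodes.*

So whenever the bound $r$ is attained and $r_0=o(r)$, almost every misclassified node is one that the bootstrap treats as settled.

**2.3 Proofs.** We use two standard facts (Vershynin 2018, Chapters 5 and 8).

(F.a) If the $\xi_i$ are independent and centered, with sub-Gaussian norms at most $K$, then $\mathbf E\max_{\mathcal A}|\sum A_i\xi_i|\le CK\gamma(\mathcal A)$.

(F.b) Consider a convex $L$-Lipschitz function of independent variables that are standard normal or uniformly bounded. It differs from its mean by more than $tL$ with probability at most $2e^{-ct^2}$.

Put $\sigma:=\min(\pi,1-\pi)$ and
$$\rho(T,T'):=(1-\pi)|T\setminus T'|+\pi|T'\setminus T|.$$
Then $\rho$ obeys the triangle inequality, and $\sigma|T\circ T'|\le\rho(T,T')\le|T\circ T'|$. For a real function $W$ on $\mathcal T$ define
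$$\omega_W(T_0,w):=\max\{W(T)-W(T_0):\rho(T_0,T)\le w\}.$$
Let $v(\lambda):=\max_T[W(T)-\lambda\rho(\Theta,T)]$, and let $m(\lambda)$ be the value of $\rho(\Theta,\cdot)$ at a maximizer. The function $m$ is nonnegative and nonincreasing. Hence, for $\varepsilon\le\frac12$,
$$\int_{\lambda_0}^{2\lambda_0}\big[m((1-\varepsilon)\lambda)-m((1+\varepsilon)\lambda)\big]\frac{d\lambda}\lambda\le3\varepsilon\, m(\lambda_0/2).\tag{1}$$

**Lemma 1:** *Suppose that $K\ge1$ and*
$$|\omega_W(T_0,w)-\omega_{W'}(T_0,w)|\le K\lambda\sqrt{wr_0}\qquad(T_0\in\mathcal N,\ w\ge r_0).\tag{2}$$
*Let $T_1$ maximize $W-\lambda\rho(\Theta,\cdot)$, and let $T_2$ maximize $W'-\lambda\rho(T_1,\cdot)$, each to within $\lambda e$. Then, for $0<\varepsilon<1$,*
$$\rho(T_1,T_2)\le2\big[m((1-\varepsilon)\lambda)-m((1+\varepsilon)\lambda)\big]+6e/\varepsilon+13K^2r_0/\varepsilon^2 .$$

*Proof:* Take $T_0\in\mathcal N$ within $r_0$ of $T_1$, and put $w:=\max\{\rho(T_0,T_2),r_0\}$. Then $|\rho(T_1,T_2)-w|\le r_0$. The candidate $T'$ attaining $\omega_{W'}(T_0,r_0)$ has $\rho(T_1,T')\le2r_0$. Comparing $T_2$ with $T'$ gives
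$$\omega_{W'}(T_0,w)-\omega_{W'}(T_0,r_0)\ge\lambda(w-3r_0-e).$$
Let $T$ attain $\omega_W(T_0,w)$. Since $W(T_1)-W(T_0)\le\omega_W(T_0,r_0)$, assumption (2) yields
$$W(T)\ge W(T_1)+\lambda\big(w-3r_0-e-2K\sqrt{wr_0}\big).$$
Also $\rho(\Theta,T)\le\rho(\Theta,T_1)+r_0+w$. Use $T$ as a competitor at $(1-\varepsilon)\lambda$ and $T_1$ at $(1+\varepsilon)\lambda$:
$$v((1-\varepsilon)\lambda)+v((1+\varepsilon)\lambda)-2v(\lambda)\ge\lambda\big(\varepsilon w-4r_0-3e-2K\sqrt{wr_0}\big).$$
The maximizers at $(1\pm\varepsilon)\lambda$ are competitors at $\lambda$. So the left side is at most $\varepsilon\lambda[m((1-\varepsilon)\lambda)-m((1+\varepsilon)\lambda)]$. Now use $2K\sqrt{wr_0}\le\varepsilon w/2+2K^2r_0/\varepsilon$ and solve for $w$. □

*Proof of Theorem 1:* Take $\pi=\frac12$. Let $W(T)$ and $W'(T)$ be the sums over $T$ of the noise in the original and bootstrap samples. Then $\hat\Theta$ and $\Theta^*$ are the $T_1$ and $T_2$ of Lemma 1, with $\lambda=\delta$ and $e=0$.

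The two quantities in (2) have the same mean. Each is a convex $\sqrt{w/\sigma}$-Lipschitz function of the noise. For each $T_0$ there are at most $(N+1)^2$ distinct balls. By (F.b) and a union bound, the least admissible $K$ satisfies
$$\mathbf P(K>t)\le C\exp(-ct^2\delta^2r_0)\qquad(t\ge C).\tag{3}$$
So $\mathbf EK^2\le C$, and the first assertion follows. The number $r_0$ remains an entropy radius at larger contrasts. For the second assertion, apply (1) with $\varepsilon:=\min\{\frac12,(r_0/R(\delta/2))^{1/3}\}$. □

Two more lemmas reduce Theorem 2 to Lemma 1. Generate the data by the quantile transform from independent uniforms $U_i$. Define
$$\zeta_A(t):=\sum_iA_i[\mathbb I\{U_i\le t\}-t],\qquad \xi_i:=\frac{\psi(U_i)-\mathbf E\psi(U)}s,\qquad W(A):=\sum_iA_i\xi_i .$$
The $\xi_i$ are i.i.d. and bounded, with mean 0 and variance 1. Note that $W(A)=s^{-1}\int\zeta_A\,d\nu_0$.

Say that a nonrandom family $\mathcal A$ has *type* $(w,M)$ if its members have at most $w$ nodes each, all within one set of $M\ge2$ nodes.

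**Lemma 2:** *Let $\mathcal A$ have type $(w,M)$. With probability at least $1-C/M$, for all $A\in\mathcal A$ and $t\ne t'$ in $[0,1]$,*
$$|\zeta_A(t)-\zeta_A(t')|\le\frac{C\gamma(\mathcal A)}{\sqrt{1+\log(1/|t-t'|)}}+C\sqrt{w\log M}.$$

*Proof:* A centered Bernoulli($p$) variable has sub-Gaussian norm at most $C/\sqrt{1+\log(1/p)}$. For multiples $t,t'$ of $1/M$, apply (F.a), (F.b) and a union bound. With probability at least $1-C/M$, no interval of this mesh contains more than $C\log M$ of the $M$ uniforms. Rounding $t,t'$ inward then costs at most $C\min(w,\log M)\le C\sqrt{w\log M}$. □

**Lemma 3:** *Assume (C.1)–(C.4).*

*(a) $\hat\Theta$ maximizes $W(T)+\Gamma(T)-\delta\tilde\rho(\Theta,T)$. Here $\tilde\rho$ is $\rho$ with its two weights changed by $o_P(1)$, and $\Gamma$ is a random linear functional.*

*(b) There is a bounded $\eta_N=o_P(1)$ with the following property. For every family $\mathcal A$ of type $(w,M)$, with probability at least $1-C/M$,*
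$$\max_{\mathcal A}|\Gamma|\le\eta_N\gamma(\mathcal A)+C\sqrt{w\log M},\qquad\max_{\mathcal A}|W|\le C\gamma(\mathcal A)+C\sqrt{w\log M}.$$

*(c) With probability tending to one, $|\hat\Theta\circ\Theta|\le Cr$ and $m(\delta/4)\le Cr$. Also $\hat\Theta$ maximizes $W-\delta\rho(\Theta,\cdot)$ to within $o_P(\delta r)$.*

*(d) $(\hat F,\hat G;\hat\Theta)$ satisfies (C.1) and (C.3) in probability, with the same $\delta,\Delta,\pi$.*

*Proof:* Put $Y_A(x):=\zeta_{A\mathbb I_\Theta}(F(x))+\zeta_{A\mathbb I_{\Theta^c}}(G(x))$. Let $\pi_N:=|\Theta|/N$, and let $\rho_N$ be $\rho$ with $\pi_N$ in place of $\pi$. Direct calculation gives
$$V_T=Y_T-\frac{|T|}NY_I+(F-G)\big[N\pi_N(1-\pi_N)-\rho_N(\Theta,T)\big].\tag{4}$$
Restricting a family to $\Theta$ or to $\Theta^c$ does not increase $\gamma$. So Lemma 2 and (C.4) give $\max_T\|Y_T-Y_\Theta\|_\infty=O_P(\delta\sqrt{rN})=o_P(N\delta)$. Both $\|Y_\Theta\|_\infty$ and $\|Y_I\|_\infty$ are $O_P(\sqrt N)=o_P(N\delta)$.

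Thus, uniformly in $T$ and $x$,
$$V_T/(N\delta)=c_T\Delta+o_P(1),\qquad c_T:=\pi_N(1-\pi_N)-\rho_N(\Theta,T)/N .$$
We also have $c_T=-\pi_N(1-\pi_N)+\rho_N(\Theta,T^c)/N$. By (C.3) the last term is bounded away from zero. Maximizing $\|V_T\|_N$ therefore forces $|\hat\Theta\circ\Theta|=o_P(N)$. Part (d) follows from
$$\hat F=H+V_{\hat\Theta}/|\hat\Theta|,\qquad\hat G=H-V_{\hat\Theta}/(N-|\hat\Theta|).$$

By the Hahn–Banach theorem there is a signed measure $\nu$ on the data, of total variation at most 1, with $\int f\,d\nu\le\|f\|_N$ for all $f$ and equality at $V_{\hat\Theta}$. Then $\hat\Theta$ maximizes $\int V_T\,d\nu$. Along subsequences on which the limits above hold a.s., every weak limit point of $\nu$ has the two properties in (C.2). Hence $\nu\to\nu_0$ weakly, in probability. Put $\Gamma(A):=s^{-1}\int Y_A\,d\nu-W(A)$. Since $\int(F-G)\,d\nu=\delta s(1+o_P(1))$, integrating (4) proves (a).

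The bound on $W$ in (b) follows from Lemma 2. For $\Gamma$, replace both $Y_A$ and $\zeta_A$ by the linear interpolant of $\zeta_A$ on the mesh $1/k$. Lemma 2 bounds the error by $[C(\log k)^{-1/2}+o(1)]\gamma(\mathcal A)+C\sqrt{w\log M}$. What remains is at most
$$s^{-1}\|\zeta_A\|_\infty\sum_{j=0}^k\Big|\int f_j\,d(\nu-\nu_0)\Big|,$$
where the $f_j$ are the hat functions of the mesh. The sum is at most 2, and it is $o_P(1)$ for each $k$. Let $k\to\infty$ slowly, at a rate not depending on $\mathcal A$. This proves (b).

Apply (b) to the balls of radii $2^jr$ about $\Theta$, with $M=N$. With probability tending to one, for all $T$,
$$|W(T-\Theta)|\le C\delta\sqrt{r\max(r,|T\circ\Theta|)},$$
and $|\Gamma(T-\Theta)|$ is at most $o_P(1)$ times the same bound. Compare each maximizer with $\Theta$ to get the first claims of (c). On the ball of radius $Cr$, the two criteria differ by a constant plus $o_P(\delta r)$. This gives the last claim. □

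By (d), every subsequence has a further subsequence along which the bootstrap model satisfies (C.1)–(C.4) almost surely. Any convergence in probability proved under those conditions therefore holds for the bootstrap too. We call this the *transfer principle*.

*Proof of Theorem 2:* The first assertion is in Lemma 3(c). Use the same uniforms for all $t$. Generate the bootstrap sample from fresh uniforms, which give an independent copy $W'$ of $W$.

Fix $t$. By Lemma 3(c) and the transfer principle, Lemma 1 applies to $\hat\Theta$ and $\Theta^*$ with $\lambda=t\delta$ and $e=o_P(r)$. The proof of (3) works for bounded noise, so $K=O_P(1)$. For each fixed $\varepsilon$, therefore,
$$\rho(\hat\Theta,\Theta^*)\le2\big[m((1-\varepsilon)t\delta)-m((1+\varepsilon)t\delta)\big]+o_P(r).$$
By dominated convergence this also holds for random $t$. On the event $m(\delta/4)\le Cr$, inequality (1) bounds the average of the bracket over $t$ by $C\varepsilon r$. Since $\varepsilon$ is arbitrary, $|\Theta^*\circ\hat\Theta|=o_P(r)$.

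Fix $\eta>0$. With probability tending to one, $\mathbf P^*(|\Theta^*\circ\hat\Theta|>\eta r)\le\alpha/4$. Each node of the set in the theorem then satisfies
$$\mathbf P^*\big(i\in\Theta^*\circ\hat\Theta,\ |\Theta^*\circ\hat\Theta|\le\eta r\big)\ge\alpha/4.$$
Summing over $i$ shows that there are at most $4\eta r/\alpha$ such nodes. □

## 3. LIPSCHITZ BOUNDARIES

**3.1 Motivation.** Let $d\ge2$. Write a node as $(x,j)$, with *column* $x\in\{1,\dots,n\}^{d-1}$ and height $j$. Let $\mathcal T$ consist of the sets $T_g:=\{(x,j):j\le g(x)\}$, where $g$ takes values in $\{0,\dots,n\}$ and changes by at most 1 between adjacent columns. Write $h_0,\hat h,h^*$ for the height functions of $\Theta,\hat\Theta,\Theta^*$.

A level candidate has more freedom to follow the noise than a steep one. The noise should therefore act like a surface tension. In the plane this tension can be computed.

**3.2 Asymptotic Target.** Attach independent fair signs to a unit-rate planar Poisson process. Consider the 1-Lipschitz curves from $(0,0)$ to $(L,0)$. Let $\Phi(L)$ be the expected maximum, over these curves, of the sum of the signs between the curve and a fixed horizontal line below them all. Put $\kappa(L):=\Phi(L)/L$. The function $\Phi$ is continuous and nondecreasing.

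After a rotation by $45^\circ$, these curves bound the lower sets of a square of area $L^2/2$. The up-right matching theorem (Shor 1986; Rhee and Talagrand 1988; Leighton and Shor 1989) concerns $k$ uniform points in a square with fair signs. It says that the expected maximal sum over lower sets has exact order $k^{1/2}\log^{3/4}k$. Hence $\kappa(L)\asymp\log^{3/4}L$.

For $d=2$, let $\ell$ be the largest solution of $\delta\ell=\kappa(\ell)$, so that
$$\ell\asymp\delta^{-1}\log^{3/4}(1/\delta).$$
For $d\ge3$, let $\ell:=1/\delta$. *Throughout this section we assume (C.1), (C.2), $\ell=o(n)$, $|\Theta|/N\to\pi$, and $bn\le h_0\le(1-b)n$ for a fixed $b\in(0,\frac12)$.*

Let $d=2$, fix $0<a<1$, and let $h:[1,n]\to[0,n]$ be $a$-Lipschitz. For 1-Lipschitz $u$ define
$$\mathcal E(u):=\int_1^n\Big[\frac{\varphi(u-h)}\ell-\sqrt{1-u'^2}\Big]dx,\qquad\varphi(v):=\pi v^++(1-\pi)v^- .$$

**Proposition 1:** *For large $n$, $\mathcal E$ has a unique minimizer $\mathcal Sh$. It is $a$-Lipschitz, $|\mathcal Sh-h|\le C\ell$, and*
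$$\mathcal S(\mathcal Sh)=\mathcal Sh.$$
*Where $\mathcal Sh>h$, its graph consists of convex arcs of hyperbolas $(y-y_0)^2-(x-x_0)^2=(\ell/\pi)^2$. Where $\mathcal Sh<h$, it consists of concave arcs with $1-\pi$ in place of $\pi$.*

**3.3 Results.**

**Theorem 3: [Limit Shape]** *Let $d=2$ and $h_0=\lfloor h\rfloor$, with $h$ as above. For every sequence of columns $x$,*
$$\hat h(x)=\mathcal Sh(x)+o_P(\ell),\qquad h^*(x)=\mathcal Sh(x)+o_P(\ell).$$
*All nodes of $Z^*$ in column $x$ lie within $o_P(\ell)$ of $\mathcal Sh(x)$. Moreover*
$$|\hat\Theta\circ\Theta|=\int_1^n|\mathcal Sh-h|\,dx+o_P(n\ell).$$

*Example:* Let $h$ be a polygon whose sides are longer than a sufficiently large multiple of $\ell$. A fixed polygon in the unit square, scaled by $n$, qualifies. Then $\mathcal Sh$ replaces each corner by the tangent hyperbolic arc, and bends each end to slope zero by such an arc. Indeed this curve satisfies (5) below. At a convex corner $x_0$ with slopes $-a$ and $a$, we obtain
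$$\frac{\hat h(x_0)-h(x_0)}\ell\ \xrightarrow{P}\ \frac{1-\sqrt{1-a^2}}\pi,\qquad\frac{h^*(x_0)-\hat h(x_0)}\ell\ \xrightarrow{P}\ 0 .$$
At every nominal level, the probability that $Z^*$ contains the corner tends to zero. Since $\delta$ may tend to zero arbitrarily slowly, the limiting coverage is also arbitrarily small for a sufficiently small *fixed* shift.

**Theorem 4: [Exact Worst-Case Error]** *Let $d\ge2$. Then $|\hat\Theta\circ\Theta|=O_P(n^{d-1}\ell)$, and Theorem 2 applies with $r=n^{d-1}\ell$. There are boundaries $\Theta$ for which*
$$\mathbf P\big(|\hat\Theta\circ\Theta|\ge c\,n^{d-1}\ell\big)\to1$$
*under every $G_t$, $\frac12\le t\le1$. For these boundaries, with $t$ as in Theorem 2, the fraction of misclassified nodes that lie in $Z^*$ tends to zero in probability.*

TABLE 1: Nodes per Column.

| Dimension | Worst-case error of $\hat\Theta$ | Thickness of $Z^*$ (Theorem 2) | Attainable error (Section 4) |
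|---|---|---|---|
| $d=2$ | $\ell\asymp\delta^{-1}\log^{3/4}(1/\delta)$ | $o_P(\ell)$ | $\delta^{-1}$ |
| $d\ge3$ | $\ell=\delta^{-1}$ | $o_P(\ell)$ | $\delta^{-2/d}$ |

**3.4 Proofs.**

*Proof of Proposition 1:* Rescale both axes so that $\ell=1$, and call the interval $J$. Put $\Lambda(p):=-\sqrt{1-p^2}$. For the moment, redefine $\Lambda$ for $|p|>(1+a)/2$ so that it is $C^2$ on $\mathbf R$, with $\Lambda''$ between positive constants. The modified functional is convex and coercive on $H^1(J)$, so it has a minimizer $u$. With $v:=u-h$ and $q:=\Lambda'(u')$, the Euler–Lagrange conditions are
$$q\text{ is Lipschitz},\qquad q=0\text{ at both ends of }J,\qquad q'\in\partial\varphi(v)\ \text{ a.e.},\tag{5}$$
where $\partial\varphi$ is the subdifferential.

Suppose $u'>a$ on a maximal open interval. There $v$ is strictly increasing, so $q$ is convex. But $q$ equals $\Lambda'(a)$ at the endpoints and exceeds it inside, which is impossible. Likewise $u'\ge-a$. So (5) holds for the original $\Lambda$, which we now restore.

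For any 1-Lipschitz function $u+w$, put
$$B(w):=\big[\Lambda(u'+w')-\Lambda(u')-qw'\big]+\big[\varphi(v+w)-\varphi(v)-q'w\big].$$
The first bracket is at least $w'^2/2$, and the second is nonnegative. Since $\int_J(qw)'=0$,
$$\mathcal E(u+w)-\mathcal E(u)=\int_JB(w).\tag{6}$$
Thus every $a$-Lipschitz solution of (5) is a minimizer.

Where $v\neq0$, we have $q'=\pi$ or $q'=-(1-\pi)$, and integration gives the hyperbolas. Since $|q|\le a/\sqrt{1-a^2}$, each arc spans an interval shorter than
$$R_0:=1+\frac{2a}{\sigma\sqrt{1-a^2}}.$$
Hence $|v|\le2R_0$. Uniqueness follows from Lemma 4 below. Finally $\partial\varphi(v)\subset\partial\varphi(0)$, so $u$ also solves (5) when $h$ is replaced by $u$. □

**Lemma 4:** *For each $\varepsilon>0$ there is $\eta=\eta(\varepsilon,a,\pi)>0$ with the following property. If $J_0\subset J$ is an interval of length $R_0$ and $\int_{J_0}B(w)\le\eta$, then $|w|\le\varepsilon$ on $J_0$.*

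*Proof:* Otherwise there are counterexamples $(v_k,q_k,w_k)$, translated to one interval, with $\int B(w_k)\to0$. Since $B$ is convex and $B(0)=0$, we may scale $w_k$ so that $\max|w_k|=\varepsilon$. Along a subsequence, $w_k\to z=\pm\varepsilon$, $v_k\to v$ and $q_k\to q$ uniformly, and $q_k'\to q'$ weakly.

In the limit, $q'\in\partial\varphi(v)$ and $\varphi(v+z)-\varphi(v)=q'z$ a.e. So $\varphi$ is affine between $v$ and $v+z$, and the continuous function $v$ never lies strictly between $0$ and $-z$. It stays on one side of that interval. Therefore $q'\equiv\pi$ or $q'\equiv-(1-\pi)$ on $J_0$, contradicting the bound on $|q|$. □

The next lemma computes the surface tension. It combines the area-preserving symmetry familiar from longest increasing subsequences (Deuschel and Zeitouni 1995) with Lindeberg replacement in a soft maximum (Chatterjee 2005). A *path* is an integer function with steps in $\{-1,0,1\}$.

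**Lemma 5:** *Let $\xi_{x,j}$ be i.i.d., with mean 0, variance 1 and $\mathbf Ee^{c|\xi|}<\infty$. Let $\mu_\xi(m,k)$ be the expected maximum of $\sum_{x=1}^m\sum_{-m<j\le g(x)}\xi_{x,j}$ over paths with $g(0)=0$ and $g(m)=k$. Then, uniformly in $|k|\le m$,*
$$\mu_\xi(m,k)=m\kappa(m)\Big[\sqrt{1-(k/m)^2}+o(1)\Big].$$
*Also $\kappa(\lambda L)/\kappa(L)\to1$ as $L\to\infty$, locally uniformly in $\lambda>0$.*

*Proof:* Let $\xi'$ be another such array. Replace the maximum by $f:=\beta^{-1}\log\sum_g\exp(\beta\sum\sum\xi_{x,j})$. This changes it by at most $m\beta^{-1}\log3$. As a function of any one coordinate, $f$ satisfies $|f'''|\le\beta f''$. So
$$\tfrac12f''(0)z^2e^{-\beta|z|}\le f(z)-f(0)-zf'(0)\le\tfrac12f''(0)z^2e^{\beta|z|}.$$
Given $\varepsilon>0$, put $\xi'':=(1+\varepsilon)\xi'$. Choose $\beta$ so small that $\mathbf E\xi^2e^{\beta|\xi|}\le\mathbf E(\xi'')^2e^{-\beta|\xi''|}$. Replacing $\xi$ by $\xi''$, one coordinate at a time, cannot decrease $\mathbf Ef$. Thus
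$$\mu_\xi\le(1+\varepsilon)\mu_{\xi'}+C_\varepsilon m,$$
and the same holds with the arrays exchanged.

Fix $\lambda>0$ and take a signed Poisson process of rate $\lambda^2$. Let $\lambda\xi'_{x,j}$ be the sum of the signs in $(x-1,x]\times(j-1,j]$. Passing between a 1-Lipschitz curve and its rounded path affects only points within vertical distance 2 of the path. For each path, their number is Poisson with mean $O(m)$. Its expected maximum over at most $3^m$ paths is therefore $O(m)$.

The curves from $(0,0)$ to $(m,k)$ bound the lower sets of a tilted rectangle of area $(m^2-k^2)/2$. Stretching its sides preserves lower sets and turns it into a square. Hence, uniformly in $k$,
$$\mu_\xi(m,k)=\lambda^{-1}\Phi\big(\lambda\sqrt{m^2-k^2}\big)+o(\Phi(m)).$$
Taking $k=0$ shows that $\Phi(\lambda m)/\Phi(m)\to\lambda$. By monotonicity this holds for real $m$, uniformly for bounded $\lambda\ge0$. Both assertions follow. □

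**Lemma 6:** *Conditions (C.3) and (C.4) hold with $r=n^{d-1}\ell$, and there is an entropy radius $r_0=o(r)$. If $d=2$, every square $Q$ of side $L\ge2$ satisfies*
$$\gamma(\{T\cap Q:T\in\mathcal T\})\le CL\log^{3/4}L.\tag{7}$$
*If $d\ge3$, every $\mathcal T'\subset\mathcal T$ with $\log|\mathcal T'|\le\eta n^{d-1}$ satisfies*
$$\gamma(\mathcal T')\le Cn^{d-1}\sum_{m=1,2,4,\dots}\sqrt{m\min(\eta,m^{1-d})}+Cn^{d/2}.\tag{8}$$

*Proof:* Condition (C.3) holds because $|g-h_0|\le(1-b)n$.

For $1\le m\le n$, record $\lfloor g/m\rfloor$ on a mesh of spacing $m$. Adjacent records differ by at most 1. This gives a net of radius $Cmn^{d-1}$ and log-cardinality at most $C(n/m)^{d-1}$. For $m=1$ it is all of $\mathcal T$. Taking $m\asymp\delta^{-2/d}$ gives the entropy radius
$$r_0=Cn^{d-1}\delta^{-2/d}+\delta^{-2}\log N.$$
Now $\delta^2r\asymp(n/\ell)\log^{3/2}\ell$ if $d=2$, and $\delta^2r\ge n$ eventually if $d\ge3$. In both cases $\delta^2r/\log N\to\infty$, and so $r_0=o(r)$.

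For $d\ge3$, chaining along these nets gives (8). In particular $\gamma(w)\le Cn^{d-1}=C\delta r$, which proves (C.4).

Let $d=2$. Clip a path to the vertical range of $Q$, and extend it to a path of length $O(L)$ with fixed ends at equal heights. Adding independent centered noise outside $Q$ cannot decrease the expected maximum. So Lemma 5, for normal noise, gives (7).

Now let $r\le w\le N$ and $m:=\lceil w/n\rceil$. Split the columns into blocks of length $m$. Let $g^\flat$ be constant on each block, equal to the first value of $g$ there, rounded down to a multiple of $m$. There are at most $e^{Cn/m}$ such functions, and $|g-g^\flat|\le2m$.

Within a ball of radius $w$, the noise between $g^\flat$ and the center has variance at most $Cw$. Its expected maximum is at most $C\sqrt{wn/m}\le Cn$. For fixed $g^\flat$, the maximal noise between $g$ and $g^\flat$ has mean at most $Cn\log^{3/4}m$, by (7). It is $C\sqrt{nm}$-Lipschitz, so by (F.b) maximizing over $g^\flat$ adds at most $Cn$. Therefore
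$$\gamma(w)\le Cn\log^{3/4}(w/n)\le C\delta\sqrt{rw}.\qquad\square$$

For the bootstrap we need a form of Theorem 3 whose conclusion can serve as its own hypothesis. Put
$$[f]_x:=\max_y\frac{|f(y)|}{\ell+|y-x|}.$$

**Lemma 7:** *Let $d=2$, let $h$ be $a$-Lipschitz, and suppose that $[h_0-h]_x\to0$. Then $[\hat h-\mathcal Sh]_x\to0$ in probability.*

*Proof:* We use the criterion of Lemma 3(a). Let $\Omega_N$ be the event that both weights of $\tilde\rho$ exceed $\sigma/2$, so that $\mathbf P(\Omega_N)\to1$. Fix $0<\tau\le(1-a)/4$.

*Step 1: Localization.* We claim that there is $K$, *not depending on $\tau$*, such that for large $n$
$$\mathbf P\Big(\Omega_N,\ \max_y\big[|\hat h(y)-h(y)|-\tau|y-x|\big]>t\Big)\le C_\tau/t^2\qquad(t\ge K\ell).\tag{9}$$
We treat upward deviations; downward ones are symmetric. Let $y_0$ maximize $\hat h(y)-h(y)-\tau|y-x|$, and suppose the maximum exceeds $t$. Put $L:=\hat h(y_0)-h(y_0)$. Then $L>t$, $|y_0-x|\le L/\tau$, and
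$$\hat h(y)\le\hat h(y_0)+(a+\tau)|y-y_0|\quad\text{for all }y.$$
Replace $\hat h$ by its minimum with the cone $\hat h(y_0)-\lceil L/2\rceil+|y-y_0|$. This changes only columns with $|y-y_0|\le CL$, where $C$ depends on $a$ alone. On those columns the cone exceeds $h+L/2-1$, while $|h_0-h|=o(L)$. So the result is a candidate, and the removed set $A$ is disjoint from $\Theta$.

Each column within $L/8$ of $y_0$ loses at least $L/4$ nodes, so $|A|\ge L^2/32$. Optimality of $\hat h$ gives
$$W(A)+\Gamma(A)\ge\sigma\delta L^2/64 .$$
For $L$ in a given dyadic range, $A$ lies in one of $O(\tau^{-2})$ nonrandom squares of side $CL$, and it is a difference of two candidates. By (7) and Lemma 3(b), the left side is at most $CL\log^{3/4}L$, except with probability $C_\tau/L^2$. Since $\delta\asymp\ell^{-1}\log^{3/4}\ell$, the two bounds conflict when $L\ge K\ell$ and $K$ is large. Summing over dyadic ranges proves (9).

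*Step 2: Replacing the noise by its tension.* Fix $R_1$. Let $J_1$ be $[x-R_1\ell,x+R_1\ell]\cap[1,n]$, enlarged to have integer ends. Let $\mathcal E_1$ be the part of $\mathcal E$ over $J_1$. Divide $J_1$ at integers into a fixed number $k$ of nearly equal blocks. Let $\bar g$ interpolate $\hat h$ linearly between the division points.

We claim that
$$\mathcal E_1(\bar g)\le\mathcal E_1(f)+CR_1^2\ell/k+o_P(\ell).\tag{10}$$
This is to hold uniformly over 1-Lipschitz $f$ within $O(\ell)$ of $h$ that agree with $\hat h$ at those ends of $J_1$ interior to $[1,n]$.

By Step 1, with probability tending to one, all paths involved lie in a nonrandom box of side $O(\ell)$ inside the grid. Nodes below the box contribute equally to all of them. Write $\kappa:=\kappa(\ell)=\delta\ell$. On the box, $\Gamma$ is uniformly $o_P(\ell\kappa)$, by (7) and Lemma 3(b). The penalty of a path $g$ over $J_1$ is
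$$\delta\int_{J_1}\varphi(g-h)+o_P(\ell\kappa).$$
Any single column contributes only $O(\ell)$ to $W$.

For each block and each pair of end heights, consider the maximum of $W$ over the connecting paths. There are $O(\ell^2)$ such maxima, and each is convex and $O(\ell)$-Lipschitz in the noise. By (F.b), they all lie within $O_P(\ell\sqrt{\log\ell})$ of their means. This is $o_P(\ell\kappa)$, because $\frac12<\frac34$. By Lemma 5, the mean for a block of length $m$ and chord slope $p$ is $m\kappa\sqrt{1-p^2}+o(\ell\kappa)$.

So the criterion of $\hat h$ over $J_1$ is at most
$$-\kappa\big[\mathcal E_1(\bar g)-CR_1^2\ell/k-o_P(\ell)\big].$$
For a competitor, take the value $\lfloor f\rfloor$ at each division point, maximize $W$ within blocks, and keep $\hat h$ outside $J_1$. By concavity and uniform continuity of $\sqrt{1-p^2}$, its criterion over $J_1$ is at least
$$-\kappa\big[\mathcal E_1(f)+CR_1^2\ell/k+o_P(\ell)\big].$$
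Optimality of $\hat h$ gives (10).

*Step 3: Removing the end conditions.* Rescale so that $\ell=1$ and $x=0$. Put $u:=\mathcal Sh$ and $K':=K+2R_0+1$. Fix $R\ge R_0$ and take $R_1:=2R+K'/\tau$. For large $k$, Step 1 shows that $w:=\bar g-u$ satisfies $|w(y)|\le K'+\tau|y|$, with probability tending to one.

Let $\tilde w$ be $w$ clipped to $[-\theta,\theta]$, where $\theta(y):=2\tau(|y|-R)^+$. The function $f:=u+\tilde w$ is the median of three 1-Lipschitz functions, so it is 1-Lipschitz. It equals $\bar g$ where $|y|\ge R_1$. Thus at each end of $J_1$, either $w=\tilde w$ or $q=0$. As in (6),
$$\mathcal E_1(\bar g)-\mathcal E_1(f)=\int_{J_1}[B(w)-B(\tilde w)].$$
For $|y|\le R$ we have $B(\tilde w)=0$. Elsewhere $B(\tilde w)\le B(w)+C\tau^2$. Indeed clipping does not increase the second bracket of $B$, and $|\tilde w'|=2\tau$ where clipping occurs. So (10) gives
$$\int_{J\cap[-R,R]}B(w)\le C\tau^2R_1+CR_1^2/k+o_P(1).$$
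Here $\tau^2R_1=2\tau^2R+\tau K'$. Choose $\tau$ small, and then $k$ large. Lemma 4 and the bound $|\hat h-\bar g|\le CR_1/k$ show that $\max_{|y|\le R}|\hat h-u|\to0$ in probability.

For $|y|>R$, Step 1 gives $|\hat h-u|/(1+|y|)\le K'/R+\tau$. Since $R$ and $\tau$ are arbitrary, the lemma follows. □

*Proof of Theorem 3:* Lemma 7 gives $[\hat h-\mathcal Sh]_x\to0$ in probability. By the transfer principle we may apply it again in the bootstrap model, with $\hat h$ in place of $h_0$ and $\mathcal Sh$ in place of $h$. Since $\mathcal S(\mathcal Sh)=\mathcal Sh$, we get $[h^*-\mathcal Sh]_x\to0$ in probability. The claim about $Z^*$ follows from $\mathbf P^*((x,j)\in\Theta^*)=\mathbf P^*(h^*(x)\ge j)$.

The sequence of columns was arbitrary, so the convergence in probability is uniform in $x$. By (9), the variables $\mathbb I_{\Omega_N}|\hat h(x)-\mathcal Sh(x)|/\ell$ are uniformly integrable. Their means therefore tend to zero uniformly in $x$. Summing over columns proves the last assertion. □

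*Proof of Theorem 4:* By Lemma 6 and Theorem 2, only the lower bound remains.

For $d=2$, take a triangular wave near height $n/2$, with slopes $\pm\frac12$ and sides whose length is a large constant times $\ell$. Replacing $\delta$ by $t\delta$ changes $\ell$ by a bounded factor. By the Example, each corner contributes at least $c\ell^2$ to $\int|\mathcal Sh-h|$. The number of corners has order $n/\ell$, so Theorem 3 gives the bound.

For $d\ge3$, put $c_1:=\frac12\mathbf E\xi_i^+$ and $L:=\lfloor c_1/\delta\rfloor$, and take
$$h_0(x):=\lfloor n/2\rfloor+\operatorname{dist}(x_1,2L\mathbf Z).$$
The function $g(x):=\lfloor n/2\rfloor+\mathbb I\{\xi_{(x,\lfloor n/2\rfloor+1)}>0\}$ defines a candidate. Its penalty is at most $\delta Ln^{d-1}\le c_1n^{d-1}$. The noise between height $\lfloor n/2\rfloor$ and $h_0$ has variance at most $Ln^{d-1}$. Hence $W(T_g-\Theta)=(2c_1+o_P(1))n^{d-1}$. By Lemma 3(c),
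$$W(\hat\Theta-\Theta)\ge(c_1-o_P(1))\,n^{d-1}.\tag{11}$$

Let $\mathcal T_\varepsilon$ consist of the candidates $T_g$ with $\sum_x|g-h_0|\le\varepsilon^2Ln^{d-1}$. Consider a segment of length $L$ in the $x_1$ direction on which $h_0$ is linear. There $g-h_0$ is monotone and integer-valued. Let $z$ be the sum of $|g-h_0|$ over the segment. By monotonicity, $|g-h_0|\le z/(\varepsilon L)$ at distance $\varepsilon L$ or more from both ends. So $g-h_0$ has at most $2\varepsilon L+2+2z/(\varepsilon L)$ nonzero increments on the segment.

Sum over segments, noting that incomplete ones cover $o(n^{d-1})$ columns. For large $n$, there are at most $C\varepsilon n^{d-1}$ nonzero increments in the $x_1$ direction, each of size at most 2. These increments and the values on the face $x_1=1$ determine $g$. Thus
$$\log|\mathcal T_\varepsilon|\le C\varepsilon\log(1/\varepsilon)\,n^{d-1}.$$
The sum in (8) tends to zero with $\eta$. By Lemma 3(b), for small fixed $\varepsilon$, we have $\max_{\mathcal T_\varepsilon}W(T-\Theta)\le\frac12c_1n^{d-1}$ with probability tending to one. By (11), $\mathbf P(\hat\Theta\in\mathcal T_\varepsilon)\to0$. □

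## 4. A VALID ZONE

The bias comes from fitting noise at scales too fine to carry information. Pooling columns removes those scales. Keep the Lipschitz class, and suppose that $bn\le h_0\le(1-b)n$ with $b$ known and $bn\ge1$. The distributions $F$ and $G$ are now arbitrary.

*Procedure:* Let $\tilde F$ and $\tilde G$ be the e.c.d.f.s of the lowest and highest $\lfloor bn\rfloor$ layers. Each uses $M:=\lfloor bn\rfloor n^{d-1}$ observations. Let $z$ maximize $|\tilde F-\tilde G|$, and let $D$ be the maximum. If $D^2<8\log(8/\alpha)/M$, report the whole grid. Otherwise put $m:=\lceil D^{-2/d}\rceil$, which is at most $n$, and
$$Y_i:=\operatorname{sign}\big(\tilde F(z)-\tilde G(z)\big)\Big[\mathbb I\{X_i\le z\}-\tfrac12\big(\tilde F(z)+\tilde G(z)\big)\Big].$$
For each column $x$, fix a cube $Q_x$ of $m^{d-1}$ columns containing it. Let $\tilde h(x)$ maximize
$$\sum_{y\in Q_x}\ \sum_{\lfloor bn\rfloor<j\le k}Y_{(y,j)}\qquad\text{over }\ \lfloor bn\rfloor\le k\le n-\lfloor bn\rfloor .$$
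Report the zone $\{(x,j):|j-\tilde h(x)|\le(d+8\log(4/\alpha))\,m\}$.

**Theorem 5: [Coverage]** *For all $F,G,h_0$ and every column $x$, this zone contains $(x,h_0(x))$ with probability at least $1-\alpha$. If (C.1) holds and $N\delta^2\to\infty$, its thickness is $O_P(\delta^{-2/d})$, and $\sum_x|\tilde h-h_0|=O_P(n^{d-1}\delta^{-2/d})$.*

*Proof:* An e.c.d.f. of $M$ observations has uniform error above $\varepsilon$ with probability at most $2e^{-2M\varepsilon^2}$ (Massart 1990). So, outside an event of probability $\alpha/2$, either the whole grid is reported or both errors are at most $D/4$. Condition on the outer layers in the latter case.

The remaining $Y_i$ are independent, each with range of length 1. Their means are at least $D/4$ in $\Theta$ and at most $-D/4$ outside it. By Hoeffding's lemma, $\mathbf Ee^{DY_i}\le e^{-D^2/8}$ outside $\Theta$.

Let $k_+:=\max_{Q_x}h_0$, so that $k_+\le h_0(x)+(d-1)m$. If $\tilde h(x)\ge k_++t$, then a partial sum over at least $t$ layers above $k_+$ is nonnegative. By the maximal inequality for supermartingales, this has probability at most
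$$\exp(-tm^{d-1}D^2/8)\le e^{-t/(8m)}.$$
The lower side is symmetric. Taking $t:=\lceil8m\log(4/\alpha)\rceil$ proves coverage.

Under the additional assumptions, $D\asymp\delta$ and both e.c.d.f. errors are at most $D/4$, with probability tending to one. Then $m\asymp\delta^{-2/d}$, and the tail bound gives conditional mean error $O(m)$ in every column. □

For small $\alpha$, the order $\delta^{-2/d}$ cannot be improved. For a normal shift, two boundaries that differ by a cone of height $c\delta^{-2/d}$ are at Kullback–Leibler distance $O(c^d)$, and the usual two-point argument applies (Korostelev and Tsybakov 1993). In every dimension $d\ge2$, this valid zone is therefore of smaller order than the worst-case error that the bootstrap misses.
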